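# Star-Shaped Polyhedra Can Trace Any Algebraic Set: A Universality Theorem for SCHull Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The SCHull graph of Wang et al. (2025) joins points whose directions from the centroid are adjacent on a convex hull. It turns a point cloud into a star-shaped triangulated sphere, so one may hope that Cauchy's rigidity theorem extends to it. We show that the motions of these spheres are instead as general as the motions of arbitrary linkages. First, we give eight points whose SCHull graph flexes. They span a flexible star-shaped polyhedron with the fewest vertices that any embedded flexible polyhedron can have. Second, we prove a Kempe-type universality theorem. Any finite point set extends to a cloud whose SCHull edge lengths locally impose exactly a prescribed system of polynomial equations on the original points. After scaling, every compact real algebraic set is traced by a union of components of the configuration space, and the SCHull graph is the same throughout these components. In particular, every closed connected manifold is the full range of motion of a polyhedron that always remains star-shaped.

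## 1 Introduction

Many graph neural networks (GNNs) for molecules see the atoms through a sparse graph and the lengths of its edges. If the atoms can move while the graph and these lengths stay the same, the network gives one output to a continuum of shapes. Rigidity of the graph is thus a basic requirement for distance-based learning (Sverdlov & Dym, 2024).

Wang et al. (2025) designed the SCHull graph to be sparse, connected, and rigid. Their guarantee concerns generic clouds and uses angles in addition to edge lengths. They note that the SCHull polyhedron is not convex, so the classical theorems do not apply to it directly. This leaves a question: *which motions preserve the edge lengths of an SCHull graph?*

There are reasons to expect none. An SCHull polyhedron is obtained from a convex one by sliding the vertices along rays, so all of it is visible from one interior point. The classical flexible polyhedra are built from self-intersecting octahedra, and it takes care even to avoid collisions between their faces. We know of no star-shaped example in the published literature.

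### 1.1 Our Contributions

- SCHull graphs can flex. The smallest flexible SCHull polyhedron, and the smallest flexible star-shaped polyhedron, have exactly eight vertices; see Section 3.1.
- Every germ of a real algebraic set is the set of motions of prescribed vertices of an SCHull graph. Configuration spaces are algebraic, so this determines all the local configuration spaces that occur; see Section 3.2.
- Every compact real algebraic set occurs as a union of entire components, all of whose members have the same SCHull graph. No continuous motion of such a polyhedron ever produces a self-intersection; see Section 3.2.

### 1.2 Organization

Section 2 fixes definitions and reviews earlier work. Section 3 states the results and reduces the universality theorem to two propositions. The remaining proofs are in Appendices A–C.

## 2 Background and Some Related Works

**Placements and flexes.** Let $K$ be a triangulated 2-sphere. A *placement* $p$ maps its vertices to $\mathbb R^3$ and is extended affinely to the faces. For a set $W$ of edges, let $\mathrm{Fib}_W(p)$ consist of the placements with the same edge lengths as $p$ and the same oriented dihedral angles along $W$. The *configuration space* $\mathrm{Conf}(p)$ consists of the members of $\mathrm{Fib}_\emptyset(p)$ that agree with $p$ on one chosen *pinned* face. Pinning removes exactly the orientation-preserving rigid motions. We call $p$ *flexible* if it lies on a nonconstant path in $\mathrm{Conf}(p)$. An *isomorphism* is a bijection that is, together with its inverse, the restriction of a real-analytic map.

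**Star-shaped polyhedra and SCHull graphs.** A placement is *star-shaped about $o$* if radial projection from $o$ maps $K$ homeomorphically onto $\mathbb S^2$. This condition is open, and it implies that the polyhedron is embedded.

Call a finite cloud $Y$ *regular* if the directions from its centroid to its points are defined and distinct, and their convex hull is a simplicial 3-polytope. Let $K(Y)$ be the boundary complex of that polytope. Its edges form the *SCHull graph* of $Y$. We regard $Y$ as a placement of $K(Y)$, which is star-shaped about the centroid. Small perturbations preserve regularity and $K(Y)$.

**Rigid and flexible polyhedra.** Convex polyhedra are rigid by Cauchy's theorem, and so are generic triangulated spheres (Gluck, 1975). Polyhedra that are star-shaped from a vertex are infinitesimally rigid if their vertices are also in strictly convex position; see Izmestiev & Schlenker (2010).

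Bricard (1897) found self-intersecting flexible octahedra, and Connelly (1977) found the first embedded flexible sphere. Gallet et al. (2024) reached eight vertices, which is optimal by the following result.

**Theorem 2.1** (Maksimov, 2008). *No embedded triangulated sphere in $\mathbb R^3$ with at most seven vertices is flexible.*

He & Guest (2025) and Atlason & Guest (2025) constructed further embedded examples, with several degrees of freedom or a wider range of motion.

**Universality of linkages.** Following Kempe (1876), Kapovich & Millson (2002) showed that every closed connected manifold is a component of the configuration space of a planar linkage. Abel et al. (2016) proved a Kempe theorem for noncrossing planar linkages. In those results the graph is chosen freely. Here it must triangulate a sphere, and it is dictated by the points. Like Kapovich and Millson, we use the following theorem.

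**Theorem 2.2** (Nash, 1952; Tognoli, 1973). *Every closed smooth manifold is diffeomorphic to a nonsingular real algebraic subset of some Euclidean space.*

## 3 Main Results

### 3.1 A Flexible SCHull Graph on Eight Points

**Theorem 3.1.** *For all sufficiently large $D$, the eight points*
$$(0,0,\pm3),\quad(1,2,-1),\quad(2,-1,1),\quad(2,1,-1),\quad(4,-2,4),\quad(4,2,-4),\quad D\,(3,1,-4)$$
*form a regular cloud whose SCHull graph is flexible. No star-shaped triangulated sphere with fewer vertices is flexible.*

The first seven points span a flexible pentagonal bipyramid. Seen along $(3,1,-4)$, nine of its faces tile the tenth without overlap. These nine faces form a piecewise linear graph that flexes while its boundary stays fixed. Such graphs are the moving parts in everything that follows.

### 3.2 Universality of SCHull Graphs

**Theorem 3.2.** *Let $X=(\boldsymbol x_1,\dots,\boldsymbol x_n)$ be distinct points of $\mathbb R^3$, and let $V\subset(\mathbb R^3)^n$ be a nonempty real algebraic set.*

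1. *Suppose that $0\in V$. There is a regular cloud $Y\supset X$, with a pinned face, such that the displacements of $\boldsymbol x_1,\dots,\boldsymbol x_n$ map a neighborhood of $Y$ in $\mathrm{Conf}(Y)$ isomorphically onto a neighborhood of $0$ in $V$.*
2. *Suppose that $V$ is compact. For every sufficiently small $\varepsilon>0$, there are a regular cloud $Y$, with a pinned face and $n$ marked points, and a compact open subset $\mathcal C\ni Y$ of $\mathrm{Conf}(Y)$, such that the positions of the marked points map $\mathcal C$ isomorphically onto $X+\varepsilon V$. Every member of $\mathcal C$ is a regular cloud with the same SCHull graph as $Y$.*

By part 1, the local motions of any linkage with distinct joints, including any self-intersecting flexible polyhedron with distinct vertices, are reproduced exactly by vertices of a star-shaped polyhedron. In part 2, the set $\mathcal C$ is a union of connected components, so no flex can leave it. Combining part 2 with Theorem 2.2 gives the following.

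**Corollary 3.3.** *For every closed connected smooth manifold $M$, there is a regular cloud $Y$ whose component in $\mathrm{Conf}(Y)$ is diffeomorphic to $M$. All polyhedra in this component are star-shaped and have the same SCHull graph.*

### 3.3 From Flexible Terrains to SCHull Graphs

Fix a plane $H$ and a direction $d$ transversal to it.

**Definition 3.4.** A *terrain* over a convex polygon $T\subset H$ is a surface with boundary $\partial T$ that projects homeomorphically onto $T$ along $d$ and is cut into finitely many triangular *panels*. The panels need not meet edge to edge.

A *mechanism* is a terrain together with a set of *welds*, which are pairs of panels sharing a segment. A *state* assigns an orientation-preserving rigid motion to each panel. These motions must agree at common points, coincide on welded pairs, and fix $\partial T$ pointwise.

The first proposition says that mechanisms can impose polynomial equations.

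**Proposition 3.5.** *Let $\boldsymbol x_1,\dots,\boldsymbol x_n$ be distinct points, and let $\Pi$ be a polynomial on $\mathbb R\times\mathbb R^{3n}$ with $\Pi(0)=0$. For suitable $H$ and $d$, there is a mechanism over a triangle with the following properties.*

1. *The points $\boldsymbol x_i$ are vertices, and the only boundary vertices are the three corners.*
2. *Let $z$ list the displacements of the $\boldsymbol x_i$. Let $2\arctan z_0$ be the change of the dihedral angle along a certain segment $s_0$. Then $(z_0,z)$ maps a neighborhood of the initial state isomorphically onto a neighborhood of $0$ in $\{\Pi=0\}$.*

The second replaces angle constraints by edge lengths and produces an SCHull graph.

**Proposition 3.6.** *Let $p^0$ be a star-shaped placement of $K$, and let $W$ be a set of edges, none on the pinned face. There are a triangulated sphere $K'$ containing the vertices of $K$, and an analytic map $\Phi$ that extends each placement in an open neighborhood $U$ of $p^0$ to a placement of $K'$, such that for every $p\in U$:*

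1. *$\Phi(p)$ is a regular cloud and $K(\Phi(p))=K'$;*
2. *$\Phi$ maps $\mathrm{Fib}_W(p)\cap U$ onto an open subset of $\mathrm{Fib}_\emptyset(\Phi(p))$.*

*Moreover, for a suitable face of $K'$, pinning that face corresponds under $\Phi$ to pinning the given face of $K$.*

*Proof of Theorem 3.2.* Write $V=\{f=0\}$ for one polynomial $f$. Put $\Pi=f(z)$ in part 1. Put $\Pi=z_0^{\,r}f(z/z_0)$, with $r>\deg f$, in part 2. Take the mechanism of Proposition 3.5 and triangulate it edge to edge, adding no boundary vertices. Let $W_0$ consist of the edges inside a panel or between welded panels. Let $W$ be $W_0$ together with an edge along $s_0$.

Choose $o$ far from the terrain in the direction $d$. Central projection from $o$ is then injective on the terrain. Choose $Z$ beyond $o$ on a ray from an interior point of the base triangle, and join $Z$ to the three sides. The result is a placement $p^0$ that is star-shaped about $o$. Pin a face containing $Z$.

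Nearby pinned placements with the initial lengths and the initial angles along $W_0$ are exactly the nearby states. Fixing the last angle in $W$ fixes $z_0$. For part 1, fix $z_0=0$ and take $Y=\Phi(p^0)$.

For part 2, the slice of $\{\Pi=0\}$ at $z_0=\varepsilon$ is $\{\varepsilon\}\times\varepsilon V$. It is compact and shrinks to the origin as $\varepsilon\to0$. For small $\varepsilon$, the whole slice therefore corresponds to a compact set of placements in $U$, which is open among the pinned members of one fiber $\mathrm{Fib}_W$. Let $\mathcal C$ be its image under $\Phi$, and let $Y$ be any member of $\mathcal C$. $\square$

### 3.4 Some Further Discussions

*Remark 3.7.* A GNN that reads only the SCHull graph and its edge lengths is constant on $\mathcal C$, whatever its depth. Each congruence class of unlabeled clouds meets $\mathcal C$ in a finite set, so the network confuses a family of shapes of dimension $\dim V$.

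*Remark 3.8.* These results do not contradict Theorem 3.6 of Wang et al. (2025). They show that attributes beyond edge lengths are necessary. Edge lengths together with distances to the centroid determine the edge lengths of the convex hull of the directions, by their Lemma C.1. Cauchy's theorem then determines a labeled regular cloud up to congruence.

## 4 Concluding Remarks

Star-shapedness, even in the special form produced by SCHull, places no restriction on the local motions of a polyhedron or on the compact components of its configuration space. Our construction has limits. The motions are small compared with the polyhedron, and we neither bound the number of added points nor control the components outside $\mathcal C$. The terrains also have steep faces. We do not know whether a terrain with fixed boundary can flex when all its slopes are arbitrarily small.

## A Proof of Theorem 3.1

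We repeatedly use *trilateration*: a point off the plane of three noncollinear points is locally determined, analytically, by those points and its distances to them.

For $k>0$ and $h>2k$, consider the bipyramid with apexes $N,S$ over the cycle $APBCQ$, where
$$\begin{gathered}N=(0,0,h),\quad S=(0,0,-h),\quad A=(1,2,-k),\quad B=(2,-1,k),\\ C=(2,1,-k),\quad P=(4,-2,4k),\quad Q=(4,2,-4k).\end{gathered}$$

Its flex combines Bricard's use of a symmetric copy with Nelson's (2010) removal of a collinear vertex. Gallet et al. (2024) use the same ingredients and the same combinatorial type. The new property is Lemma A.2.

**Lemma A.1.** *The bipyramid has an analytic flex, parametrized by the fold angle $t$ at $PB$, along which $|NS|^2=a+b\cos t$ for constants $a$ and $b>0$.*

*Proof.* Let $\sigma$ be the rotation about the third axis by the angle $\psi$ with $(\cos\psi,\sin\psi)=(3/5,4/5)$, followed by reversal of the third coordinate. It swaps $N$ and $S$, and
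$$\sigma B=C,\qquad \sigma P=Q,\qquad A':=\sigma A=(-1,2,k),\qquad A=\tfrac35A'+\tfrac25Q.$$

The line $PB$ crosses the segment $NS$. So the faces $NPB$ and $SPB$ are coplanar and lie on opposite sides of $PB$. Fold them by the angle $t$, which gives the formula for $|NS|^2$. Place $A(t)$ by trilateration from $N,S,P$, keeping its distances to them. Use coordinates in which $N(t)$ and $S(t)$ are opposite points of the third axis.

Since $|NA|=|SB|$ and $|SA|=|NB|$, the points $A(t)$ and $B(t)$ have the same distance $r(t)$ from the axis and opposite heights $\mp z(t)$. Choose $\psi(t)$ near $\psi$ so that $4r^2\sin^2(\psi(t)/2)+4z^2$ is constant. Define $\sigma_t$ with this angle, and put $C=\sigma_tB$, $Q=\sigma_tP$ and $A'=\sigma_tA$.

Then $|BC|=|AA'|$ is constant. So are $|CQ|=|BP|$, $|A'Q|=|AP|$, and the distances from $C,Q,A'$ to $N$ and $S$.

Only the edge $AQ$ remains. The triangles $NA'Q$ and $SA'Q$ keep their shapes, so $\frac35A'+\frac25Q$ has constant distances to $N,S,A'$. The same is true of $A$. These two points coincide at $t=0$ and lie off the plane $NSA'$, so they coincide for small $t$. Hence $|AQ|=\frac35|A'Q|$ is constant. $\square$

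**Lemma A.2.** *Let $h=3k$ and $0<\mu<\frac12$. Projected along $(1,\mu,-k(1+\mu))$, the nine faces other than $SAP$ triangulate $SAP$.*

*Proof.* The projection $(x,y,z)\mapsto(x+y+z/k-2,\ y-\mu x)$ sends $N,S,P$ to $(1,0)$, $(-5,0)$, $(4,-2-4\mu)$. It sends $A,Q,C,B$ to the second axis, at heights
$$2-\mu>2-4\mu>1-2\mu>-1-2\mu.$$
The segment $SP$ meets this axis at height $-\frac{10}9(1+2\mu)$. So $B$ is interior to $SAP$ and splits it into $SAB$, $SBP$ and $ABP$.

At first coordinate $1$, the segment $AP$ has height $1-\frac74\mu>0$, and $BP$ has negative height. So $N$ is interior to $ABP$. Finally, $Q$ and $C$ subdivide $AB$. $\square$

*Proof of Theorem 3.1.* The first seven points are the bipyramid with $k=1$ and $h=3$. Let $g$ be their centroid, $Z$ the eighth point, and $o=(7g+Z)/8$. Let $e$ be the unit vector from $o$ toward $Z$, and let $\pi_e$ be orthogonal projection along $e$. For each of the seven points $\boldsymbol x$, stereographic projection from $e$ sends its direction to
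$$\frac{\pi_e(\boldsymbol x-g)}{|\boldsymbol x-o|-(\boldsymbol x-o)\cdot e}=\frac{\pi_e(\boldsymbol x-g)}{2|o-g|+O(1)}.$$
After scaling, these images converge as $D\to\infty$ to the orthogonal projection along $(3,1,-4)$.

Facets of the hull of the directions correspond to the Delaunay cells and the convex hull edges of the stereographic images. It therefore suffices to show that the triangulation of Lemma A.2, with $\mu=\frac13$, is strictly Delaunay.

In the coordinates $u=x+y+z-2$ and $v=3y-x$, the squared Euclidean norm of the projection plane is proportional to $\omega=10u^2-4uv+3v^2$. The data are as follows.

| | $N$ | $S$ | $A$ | $Q$ | $C$ | $B$ | $P$ |
|---|---|---|---|---|---|---|---|
| $(u,v)$ | $(1,0)$ | $(-5,0)$ | $(0,5)$ | $(0,2)$ | $(0,1)$ | $(0,-5)$ | $(4,-10)$ |
| $\omega$ | 10 | 250 | 75 | 12 | 3 | 75 | 620 |

Each affine function below equals $\omega$ at the vertices of its triangle and is strictly smaller than $\omega$ at the other four points. This is the strict Delaunay condition.

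| Triangle | Function | Triangle | Function |
|---|---|---|---|
| $NAQ$ | $40u+21v-30$ | $SAQ$ | $-56u+21v-30$ |
| $NQC$ | $16u+9v-6$ | $SQC$ | $-51.2u+9v-6$ |
| $NCB$ | $-5u-12v+15$ | $SCB$ | $-47u-12v+15$ |
| $NBP$ | $96u-32.2v-86$ | $SBP$ | $-720u-685v-3350$ |
| $NPA$ | $740u+161v-730$ | | |

For large $D$, the complex $K(Y)$ thus consists of these nine triangles and the cone from $Z$ over the boundary of $SAP$. Apply Lemma A.1 and move $Z$ rigidly with $SAP$. Minimality follows from Theorem 2.1. $\square$

## B Proof of Proposition 3.5

Throughout this appendix, states are close to the initial state.

### B.1 Tiles

**Lemma B.1.** *There are orthonormal vectors $e_1,e_2$ spanning a plane $H$, a direction $d\perp e_1$ transversal to $H$, an angle $\theta_0$ with $\sin\theta_0\cos\theta_0\ne0$, and an open interval $\Lambda\not\ni0$ with the following property.*

*For each $\lambda\in\Lambda$, there is a mechanism over a rectangle with sides parallel to $e_1,e_2$ whose states form an analytic arc with parameter $\vartheta$. Each side belongs to one panel. The panels on the $e_1$-sides turn about them by $\vartheta$, and those on the $e_2$-sides turn about them by*
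$$g_\lambda(\vartheta)=2\arctan\big(\lambda\sin(\theta_0+\vartheta)\big)-2\arctan(\lambda\sin\theta_0).$$

*Proof.* Take the bipyramid with $h=k+1/k$ and $k$ near $k_0=1/\sqrt2$. Then $S-A=(-1,-2,-1/k)$ is perpendicular to both $P-A=(3,-4,5k)$ and $Q-A=(3,0,-3k)$. Pin $SAP$. Let $e_1,e_2$ be the directions of $P-A$ and $S-A$, and let $e_3=e_1\times e_2$. We identify these frames for all $k$.

At $k_0$ we have $h=3k$. Lemma A.2 with $\mu=1/13$ shows that the nine other faces form a terrain in the direction $d=(13,1,-14k_0)$, and $d\perp e_1$. Keep $d$ fixed in the frame. The terrain property persists for nearby $k$ and small $t$.

Write the directions of $N-A$ and $Q-A$ as
$$\cos\alpha\,e_1+\sin\alpha(\cos\theta\,e_2+\sin\theta\,e_3),\qquad -\cos\varphi\,e_1+\sin\varphi\,e_3 .$$
The coordinates give $\angle NAQ=\pi-\alpha$ and $\tan^2\alpha=(5+k^{-2})/(4+4k^2)$. At $k=k_0$ and $t=0$, they give $\cos\theta=1/7$ and $\cos\varphi=-1/15$. The inner product of the two directions is $-\cos\alpha$, which simplifies to
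$$\tan(\varphi/2)=\lambda\sin\theta,\qquad\lambda:=-\tan\alpha. \tag{1}$$
The number $\lambda$ is nonzero and strictly monotone in $k$.

Let $\chi$ be the angle through which $SPB$ turns about $SP$. Since $|NS|^2$ is a nonconstant affine function of $\cos\theta$, Lemma A.1 gives $\theta'(0)=0$ and $\theta'(t)\neq0$ for small $t>0$. The signed volume of $NSPB$ is a nonzero multiple of $\sin t$, and $N,S,P$ have zero velocity at $t=0$. Hence $\chi'(0)\ne0$.

Fix a small $t_0>0$, and let $\theta_0=\theta(t_0)$ for $k=k_0$. For nearby $k$, take as the initial position the nearby point of the flex where $\theta=\theta_0$. There, both $\vartheta=\theta-\theta_0$ and $\chi$ are local parameters of the flex. No other states lie nearby: $\theta$ determines $N$, and trilateration determines $B$ from $N,S,P$, then $C$ from $N,S,B$, and $Q$ from $N,S,A$.

Now add the image of this terrain under the point reflection in the midpoint of $SP$, and weld the two panels along $SP$. Conjugation by a point reflection does not change the linear part of a rotation. So the weld equates the two values of $\chi$, and hence the two values of $\vartheta$. For the same reason, panels on opposite sides of the rectangle turn equally. Equation (1) gives $g_\lambda$. $\square$

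A *tile* is one of these mechanisms, translated within $H$ and scaled by a positive factor. Fix $\lambda_0\in\Lambda$, call its tiles *standard*, and put $g=g_{\lambda_0}$. Note that $g'(0)\neq0$. The *signal* of a standard tile is $\xi=g(\vartheta)$.

A half-turn about an $e_1$-line in $H$ preserves $H$ and sends $d$ to $-d$. It turns a standard tile into a *negating tile*, whose side angles are $\vartheta$ and $-g(\vartheta)$.

### B.2 Wires and Devices

Replace some rectangles with disjoint interiors in a convex polygon of $H$ by tiles, and cut the rest into *ground* panels.

**Lemma B.2.** *If the corners of the polygon follow one rigid motion, then all ground panels and tile boundaries follow that motion.*

*Proof.* We may assume that the corners $c_i$ are fixed. Each tile stands on two base triangles, whose sides move rigidly. Filling in these triangles gives a continuous piecewise isometric map $f$ of the flat polygon, so $f$ is 1-Lipschitz. For a convex combination $y=\sum t_ic_i$,
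$$|f(y)-y|^2=\sum t_i\big(|f(y)-c_i|^2-|y-c_i|^2\big)\le0.\qquad\square$$

Thus tiles move independently unless they are welded. A weld between adjacent tiles equates their angles about the common line.

**Wires.** A *wire* is an edge-connected set of standard tiles in a grid, with neighbors welded. All its tiles carry the same signal $\xi$. A *port* is a segment of a tile side along which a panel turns. Welding a wire to an $e_2$-port of angle $\eta$ imposes $\xi=\eta$. Welding it to an $e_1$-port of angle $\vartheta$ imposes $\xi=g(\vartheta)$. A weld to the ground, or a single tile placed between two wires, therefore imposes any one of
$$\xi=0,\qquad \xi'=-\xi,\qquad \xi'=g_\lambda(g^{-1}(\xi)). \tag{2}$$

**Shelves.** Let $F$ be the panel on an $e_2$-side $s$ of a standard tile with signal $\xi$. Choose $c\in H$ in the interior of the projection of $F$. Replace $F$ by the three triangles joining $c$ to its sides, and weld the two that do not contain $s$. The third triangle, the *shelf*, lies in $H$, and its corners turn about $s$ by $\xi$.

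We may lay further tiles on a shelf. Lemma B.2, applied from the innermost shelf outward, shows that they behave relative to the shelf as they would on fixed ground. If such a tile has signal $\eta$ and an $e_2$-side on $s$, then its panel there turns by $\xi+\eta$.

**Adders.** On a shelf, join two wires through a negating tile and let both end on $s$. Leave part of $s$ uncovered. The side $s$ then has three ports, with angles $\xi$, $\xi+\eta$ and $\xi-\eta$. Three outside wires welded to them satisfy exactly
$$2\xi=\xi'+\xi''. \tag{3}$$

**Pens.** Take a standard tile with signal $\xi_1$ and a shelf along $s_1$. On that shelf put a standard tile with signal $\xi_2$ and a shelf along $s_2$, where $s_2$ is off the line of $s_1$. On the second shelf put a standard tile with signal $\xi_3$, one of whose $e_2$-sides covers part of $s_2$.

Two wires on the first shelf carry $\xi_2$ and $\xi_2+\xi_3$ to $s_1$. The side $s_1$ now has ports with angles $\xi_1$, $\xi_1+\xi_2$ and $\xi_1+\xi_2+\xi_3$. These three angles are free, and they determine the state of the device.

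Let $\boldsymbol x\notin H$ project into the interior of a panel on an $e_1$-side of the third tile. Replace that panel by three welded triangles with apex $\boldsymbol x$. The point $\boldsymbol x$ then moves to
$$R_1(\xi_1)\,R_2(\xi_2)\,R_3(g^{-1}(\xi_3))\,\boldsymbol x, \tag{4}$$
where $R_1,R_2$ are rotations about distinct $e_2$-lines in $H$, and $R_3$ is a rotation about an $e_1$-line in $H$. Since $\boldsymbol x\notin H$, the first two velocities span $e_2^\perp$, and the third has a nonzero $e_2$-component. So (4) is a local analytic diffeomorphism.

**Lemma B.3.** *Take finitely many pens with disjoint rectangles, whose ports lie on rational lines in coordinates that make standard tiles square. Take also a finite system of equations (2) and (3), whose variables include the port angles of the pens. There is a mechanism over a triangle, containing these pens, whose states correspond isomorphically to the solutions near $0$.*

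*Proof.* Place a device for each equation. For each variable, draw a tree to the ports where it occurs, allowing transversal crossings. Remove each crossing with the standard three-adder crossover
$$2m=\xi+\eta,\qquad 2m=\xi+\eta',\qquad 2m=\xi'+\eta.$$
These equations force $\xi'=\xi$ and $\eta'=\eta$, and they determine $m$.

The crossover is planar. Put $m$ in the center and $\xi,\eta,\xi',\eta'$ to the west, south, east and north. Put the three adders to the southwest, northwest and southeast. The cyclic order of the ports of an adder does not matter, because (3) is symmetric in $\xi',\xi''$.

Put all ports on rational lines. In a sufficiently fine grid, the now disjoint trees thicken to disjoint wires, which we weld to the ports. Enclose everything in a large triangle of ground, with no further boundary vertices. By Lemma B.2, the welds are the only constraints. The parameter of each tile is an analytic function of the signals. $\square$

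### B.3 Arithmetic

From now on, represent a signal by $w=\tan(\xi/2)$. Call a germ $f:(\mathbb R^r,0)\to(\mathbb R,0)$ *computable* if some system of equations (2) and (3) has, near $0$, a solution set that is the graph of an analytic map of $r$ input variables, with $f$ as one coordinate.

Computable germs are closed under composition. They are also closed under the implicit function theorem, since an output can be set to zero. Negation is computable. So is addition of angles, which reads
$$a\oplus b=\frac{a+b}{1-ab}.$$

**Lemma B.4.** *Every real polynomial that vanishes at $0$ is computable.*

*Proof.* **Möbius maps.** Put $\tau=\lambda_0\sin\theta_0\ne0$ and $c=\lambda/\lambda_0$. The last equation in (2) becomes
$$\frac1{w'}=\frac{\alpha_c}{w}+\beta_c,\qquad \alpha_c=\frac{c^{-1}+c\tau^2}{1+\tau^2},\qquad\beta_c=\frac{\tau(c-c^{-1})}{1+\tau^2}.$$
This is an affine map $A_c$ of the variable $1/w$, and $A_1$ is the identity.

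The curve $(\alpha_c,\beta_c)$ is an invertible linear image of an arc of the hyperbola $(c,c^{-1})$, so it lies in no line. Two affine maps commute only if their vectors $(\alpha-1,\beta)$ are proportional. Hence some $A_{c_1}$ and $A_{c_2}$ do not commute.

As $c$ runs from $1$ to $c_1$, the commutators $[A_c,A_{c_2}]$ fill a nontrivial interval of translations. So the group generated by the $A_c$ contains all translations. Since $\alpha_c$ is continuous and nonconstant, it also contains all positive dilations. Therefore $w/(\alpha+\beta w)$ is computable for all $\alpha>0$ and $\beta\in\mathbb R$. With negation, this gives all scalar multiples.

**Addition.** The germ
$$L_t(b):=2\left(\frac{b\oplus t}{2}\oplus(-2t)\right)=\frac{(1+4t^2)b-3t}{1+t^2}$$
is computable and affine in $b$. Given $a$, solve $L_t(a)=0$ for $t$. Then solve $L_t(y)=2L_t(b)$ for $y$. Both equations are nondegenerate at the origin, and the result is $y=2b-a$. Scaling the inputs gives $a+b$.

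**Multiplication.** We have
$$a^2=\frac{a}{\sqrt2-a}\oplus\frac{-a}{\sqrt2+a},\qquad 4ab=(a+b)^2-(a-b)^2.\qquad\square$$

*Proof of Proposition 3.5.* Move the pair $(H,d)$ rigidly so that the $\boldsymbol x_i$ lie off $H$ and have distinct projections. Give each of them a small pen. The condition on the position of a pen is open, so its ports can be put on rational lines.

The displacement given by (4) is computable from the port signals. Indeed, the sines and cosines of $\xi_1,\xi_2$ are rational in $w_1,w_2$. For $\vartheta=g^{-1}(\xi_3)$, we have
$$\lambda_0\sin(\theta_0+\vartheta)=\frac{w_3+\tau}{1-\tau w_3},$$
and $\cos(\theta_0+\vartheta)$ solves $\cos^2+\sin^2=1$ nondegenerately because $\cos\theta_0\ne0$. Lemma B.4 and the implicit function theorem therefore apply to the deviations of all these quantities from their initial values.

Add a free variable $z_0$, compute the displacements $z$ and then $\Pi(z_0,z)$, and set the result to zero. Apply Lemma B.3. Since (4) is locally invertible, $(z_0,z)$ identifies the solutions with $\{\Pi=0\}$ near $0$. Finally, route the wire of $z_0$ so that one of its $e_2$-sides borders the ground, and take $s_0$ in that side. $\square$

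## C Proof of Proposition 3.6

### C.1 Locking a Dihedral Angle

Let $abc$ and $abc'$ be adjacent faces of a polyhedron that is star-shaped about $o$. Choose a plane $E\supset ab$ that contains none of $o,c,c'$. Use scaled Cartesian coordinates in which $a=(-2,0,0)$, $b=(2,0,0)$, and $E$ is the plane of the first two axes. Orient the second axis so that, seen from $o$, the point $c$ is on its negative side. For small $\delta>0$, put
$$v_1=(0,-\delta,0),\quad v_2=(0,\delta,0),\quad v_3=(0,2\delta,0),\quad r_1=(-1,0,0),\quad r_2=(0,0,\delta^2).$$
Replace the two faces by the twelve faces
$$cav_1,\ \ cv_1b,\ \ c'av_3,\ \ c'v_3b,\ \ av_2v_3,\ \ bv_2v_3,\qquad v_jar_1,\ \ v_jr_1r_2,\ \ v_jr_2b\quad(j=1,2).$$
We call this a *lock*.

If $r_2$ were at the origin, the last eight faces would triangulate the kite $av_1bv_3$, with areas of order $\delta$. The projection of $r_2$ from $o$ to $E$ is within $O(\delta^2)$ of the origin. Also, $v_1$ and $v_3$ project into the two old faces. So the polyhedron remains star-shaped for small $\delta$, which we now fix.

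**Lemma C.1.** *Every nearby placement of the lock with the same edge lengths is congruent to it.*

*Proof.* The points $a,r_1,r_2,b$ remain in the plane bisecting $v_1v_2$. Their squared distances from the midpoint $m$ of $v_1v_2$ all increase by $\Delta=\delta^2-|v_1v_2|^2/4$. Let $\gamma$ be the signed angle $amr_1$. Then
$$1=|ar_1|^2=\big(\sqrt{4+\Delta}-\sqrt{1+\Delta}\big)^2+4\sqrt{(4+\Delta)(1+\Delta)}\,\sin^2(\gamma/2),$$
so $\Delta=4\gamma^2+O(\gamma^4)$. The angles $r_1mr_2$ and $r_2mb$ are initially right angles and depend smoothly on $\Delta$. Hence
$$|ab|^2=4(4+\Delta)\cos^2\big(\gamma/2+O(\gamma^2)\big)=16+12\gamma^2+O(\gamma^3).$$

On the other hand, the faces $av_2v_3$ and $bv_2v_3$ are initially coplanar, on opposite sides of their common edge. So $|ab|\le4$, with equality only in that position. Thus $\gamma=\Delta=0$, and the seven points $a,b,r_1,r_2,v_1,v_2,v_3$ keep their shape. Trilateration fixes $c$ from $a,b,v_1$ and $c'$ from $a,b,v_3$. $\square$

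### C.2 Subdividing Faces

The next proof adapts the second-order argument of Connelly (1980).

**Lemma C.2.** *Let $p$ have nondegenerate faces, no two adjacent ones coplanar, and subdivide it in any way. In every nearby placement of the subdivision with the same edge lengths, each original face has moved rigidly.*

*Proof.* Let $q$ be such a placement. For each original face $F$, apply a rigid motion near the identity that returns the corners to the plane of $F$, the first corner to its old position, and the second corner to the line of the first side. Then $q$ restricts to
$$y\mapsto y+u_F(y)+\zeta_F(y)\,n_F,$$
where $u_F$ is tangential, $n_F$ is the unit normal, and $u_F,\zeta_F$ are piecewise affine. Preservation of lengths means
$$\nabla u_F+\nabla u_F^{\top}+\nabla u_F^{\top}\nabla u_F+\nabla\zeta_F\nabla\zeta_F^{\top}=0. \tag{5}$$
The map $u\mapsto\nabla u+\nabla u^\top$ is injective on the finite-dimensional space of normalized fields. Hence $\|u_F\|=O(\eta^2)$, where $\eta=\max_F\|\zeta_F\|$. We must show that $\eta=0$.

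For $y=(1-t)a+tb$ on an original edge, consider the vector $q(y)-(1-t)q(a)-tq(b)$. Its component in the plane through the corners of either adjacent face is $O(\eta^2)$. These two planes stay transversal, so the whole vector is $O(\eta^2)$. Therefore $\zeta_F=O(\eta^2)$ on $\partial F$.

Suppose that $\eta>0$ along a sequence $q\to p$. On some face, a subsequence of $(u_F/\eta^2,\zeta_F/\eta)$ converges to a pair $(u,\zeta)$ with $\zeta\ne0$ and $\zeta|_{\partial F}=0$. Integrating the limit of (5) along a segment gives
$$(u(y)-u(y'))\cdot(y-y')=-\frac12\int_0^1\Big(\frac{d}{dt}\zeta\big(y'+t(y-y')\big)\Big)^2dt. \tag{6}$$
Applied to the three sides, together with the normalization, (6) shows that $u$ vanishes at the corners $c_i$.

For an interior point $y=\sum t_ic_i$, it then gives $u(y)\cdot(y-c_i)\le0$ for each $i$. These numbers sum to zero with the positive weights $t_i$, so they all vanish. By (6), $\zeta(y)=\zeta(c_i)=0$. This contradicts $\zeta\neq0$. $\square$

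**Lemma C.3.** *Every star-shaped triangulated sphere has a subdivision that equals $K(Y)$ for its own vertex set $Y$, with $Y$ regular.*

*Proof.* Project the edges from the center $o$ to arcs on $\mathbb S^2$. We first protect the arcs by the concentric-shell method of Ruppert (1995). On each arc, mark the points at a small common distance $\delta$ from its ends. Divide the middle parts, which are pairwise disjoint, much more finely.

For each resulting piece, the closed cap having that piece as a diameter contains no other vertex or marked point. For an end piece, this holds because the cap lies in the $\delta$-cap about the vertex and touches its boundary only at the marked endpoint. For a middle piece, it holds by fineness. Lift the marked points to the edges.

Next we move the centroid to $o$. Before choosing $\delta$, choose points $y_i$ in the interiors of faces such that $o=\sum t_iy_i$ is a convex combination with all $t_i>0$. Include points $y_1,y_2$ in nonparallel faces. For small $\delta$, their directions avoid all the caps.

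Add $\lfloor Mt_i\rfloor$ copies of $y_i$, with $M$ large. The sum of $y-o$ over all points is bounded independently of $M$. Cancel this sum by translating the clusters at $y_1$ and $y_2$ by $O(1/M)$ within their faces. Then spread each cluster into distinct nearby points of its face, keeping its mean.

Finally, perturb the added points within their edges and faces. Star-shapedness about the centroid and emptiness of the caps persist. For any four points, the condition that their directions lie on a supporting plane of the hull is closed. We show that it has empty interior.

Four such points are not collinear, since a great circle cannot support the hull. So one of them sees the other three in distinct directions. Letting the center approach that point from a suitable side makes the four directions noncoplanar. Their coplanarity determinant is therefore a nonzero analytic function of the center. By moving other points of the first two clusters, we can move the centroid through an open set, and so destroy the coplanarity.

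A generic perturbation thus gives a regular cloud $Y$. The empty caps show that every piece is an edge of $K(Y)$. Hence $K(Y)$ subdivides the given surface. $\square$

### C.3 Assembling the Steps

*Proof of Proposition 3.6.* To *cap* a face is to replace it by three triangles with an apex slightly off its barycenter in the normal direction. This preserves star-shapedness. By trilateration, it does not change the nearby motions, and it shifts the old dihedral angles by constants on each fiber. Apply four operations to $p^0$.

1. Cap every face. Distinct edges of $W$ now have disjoint pairs of adjacent faces.
2. Insert a lock at every edge of $W$.
3. Cap every face again, with generic heights, so that no adjacent faces are coplanar.
4. Subdivide as in Lemma C.3.

Each operation extends analytically to nearby placements. A cap keeps its height. A lock keeps its coordinates in a frame attached to the face $abc$ and scaled by $|ab|/4$. A subdivision point keeps its barycentric coordinates. Let $\Phi$ be the composite. Property 1 holds at $p^0$, and hence on a neighborhood. Shrink this neighborhood so that all the noncoplanarity conditions used above hold throughout it.

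The edge lengths of $\Phi(p)$ depend only on the edge lengths of $p$ and its dihedral angles along $W$. Conversely, Lemma C.2, trilateration and Lemma C.1 show that every placement near $\Phi(p)$ with the same edge lengths is $\Phi(p')$ for some nearby $p'\in\mathrm{Fib}_W(p)$. This holds at every $p\in U$, which proves property 2.

No lock replaces any part of the pinned face. Every face of $K'$ that arises from it therefore moves rigidly with it, and we pin one of them. $\square$
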